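# The Optimal Rate of Total Variation Image Reconstruction Is Faster than That of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) method solves least squares problems with few projections and backprojections. A convex prior such as total variation (TV) is usually regarded as an obstacle to this speed, and superiorized CG was designed to preserve it. In this paper it is shown that the prior can increase the speed, and the order of the gain is determined. Suppose that the set of admissible images has entropy numbers $O(k^{-\alpha})$, $\alpha\ne1/2$, and that the system matrix has singular values $O(j^{-\beta})$. We give a variant of CG whose objective error after $N$ matrix-vector products is $O(N^{-2(1+\alpha+\beta)})$, with no logarithmic or dimensional factors. Conversely, for every symmetric convex prior and $\alpha>1/2$, this rate is attainable only if the entropy numbers decay in this way, even if randomization is allowed. For planar tomography with incomplete data and a TV bound, the optimal rate is exactly $N^{-7/2}$. No fixed preconditioner gives CG a worst-case rate better than $N^{-5/2}$ on the same problems.

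## 1. Introduction

Image reconstruction with prior information can be stated as: **find** a minimizer over $x\in C$ of

$$F(x)=f(x)+R(x),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

Here $A$ is an $L\times J$ system matrix, $y$ is the data vector, $C\subset\mathbb R^J$ is a compact convex set with more than one point, and $R$ is a continuous convex penalty on $C$. We write $F_*$ for the minimum. The main example is $C=\{x:TV(x)\le\tau\}$, with $R=0$ or $R=\lambda\,TV$. The latter choice gives ordinary TV regularization whenever $\tau$ bounds the TV of a solution.

We measure the cost of an algorithm by its number of *products*, meaning multiplications of a vector by $A$ or $A^T$. These are its only access to $A$, while $C$, $R$ and $y$ are known.

The standard method FISTA [2] guarantees an error $O(N^{-2})$ after $N$ products. CG does better on tomographic problems, but it does not handle a non-quadratic prior. Zibetti, Lin and Herman [1] therefore inserted TV-reducing perturbations between CG steps, in the hope of retaining the speed of CG. They proved termination for one such algorithm and observed experimentally that several variants are faster than FISTA. Termination was extended to the preconditioned method in [3], and a further comparison with accelerated optimization was made in [4]. These works do not determine how many products TV reconstruction requires.

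We answer this question and find that the speed of CG is not the limit. For the planar tomography problems specified in Section 4, the situation is as follows.

| Method | Order of the worst-case objective error |
|---|---|
| FISTA (standard guarantee) | $N^{-2}$ |
| CG with the best fixed preconditioner (exact data, TV bound not enforced) | $N^{-5/2}$ |
| The method of this paper | $N^{-7/2}$ |
| Any deterministic or randomized method | at least $N^{-7/2}$ |

These exponents come from general theorems. The speed of preconditioned CG is limited by how well $C$ can be approximated by subspaces. The optimal speed is governed by how well $C$ can be covered by balls. For TV the second kind of approximation is much better.

Section 2 reviews related methods and fixes the notation. Section 3 presents the algorithm, and Section 4 states the theorems. Section 5 discusses their scope. The proofs are in the Appendix.

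## 2. Review of Methods

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros. If $y=Ax^\dagger$, the $N$th CG iterate from a zero initial guess satisfies

$$\|Ax_N-y\|\le\frac{\sigma_{k+1}\|x^\dagger\|}{2(N-k)+1},\qquad 0\le k\le N. \tag{2}$$

This classical bound comes from placing $k$ roots of the residual polynomial at the largest eigenvalues of $A^TA$ and using a Chebyshev polynomial for the rest; see [5, 6]. Related spectrum-dependent bounds are given in [7]. They use only the norm of the solution.

That the shape of a constraint set can improve accelerated rates was shown recently by Martínez-Rubio, Bullins, Guzmán and Molina [8]; see also [9]. This is the closest earlier work. For Euclidean-smooth convex functions on $\ell_p$ balls they obtain rates as fast as $N^{-3}$, up to logarithms. They also report an independent result of Ouyang for quadratics on the $\ell_1$ ball. Karmarkar, O'Carroll and Sidford [10] obtain improved product counts for matrix games involving a simplex. Entropy numbers appear in the analysis of the orthogonal greedy algorithm by Siegel and Xu [11], where the residual norm decays at the entropy rate. Our rate is faster than the entropy rate by a factor $N^{1+\beta}$.

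We use several existing ideas:

- the phases of level methods [12];
- the alternative between descent and a deep cut, from [8];
- the charging of unproductive steps to learning the matrix, from [10];
- cuts through a centroid, for which see [13];
- comparison with a Gaussian distribution, from online Bayesian learning [14];
- the Wills functional as a measure of coding cost, studied by Mourtada [15].

Our lower bound follows the random matrix approach of [16], with a determinant argument that handles both kinds of product and loses no logarithm.

The inner product on $\mathbb R^J$ may be any one that is fixed in advance. Transposes, singular values, volumes and Gaussian vectors refer to it. A change of inner product alters $A^T$ by a known filter, so it does not affect product counts.

Let $\mathcal N(S,t)$ be the least number of closed balls of radius $t$ that cover $S$. The *entropy numbers*, *Kolmogorov widths* and *Gaussian width* of $C$ are

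$$e_k(C)=\min\{t:\mathcal N(C,t)\le2^{k-1}\},\qquad d_k(C)=\min_{\dim S\le k}\,\max_{x\in C}\operatorname{dist}(x,S),\qquad \omega(C)=\mathbb E\max_{x\in C}\langle \zeta,x\rangle,$$

where $S$ ranges over linear subspaces and $\zeta$ is a standard Gaussian vector. For $\beta\ge0$, let $\mathcal A_\beta$ be the class of matrices with $J$ columns and $\sigma_j\le j^{-\beta}$ for all $j$. The letter $c$ denotes positive constants that depend only on the exponents $\alpha$ and $\beta$ and may change from line to line.

## 3. Steering the Conjugate Gradient Method

### 3.1. The Basic Step

The algorithm maintains an image $\bar x\in C$ and a subspace $U$ of the data space, with orthogonal projector $P$. It stores the backprojections of an orthonormal basis of $U$. Hence

$$F_U(x)=\tfrac12\|P(Ax-y)\|^2+R(x),\qquad \Gamma=F(\bar x)-\min_C F_U$$

are available without further products. Since $F_U\le F$, the *gap* $\Gamma$ is an upper bound on $F(\bar x)-F_*$.

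**Algorithm 1.** STEP$(z)$

1. **set** $r=(I-P)(Az-y)$
2. **if** $r=0$, **set** $a=0$; **else set** $a=A^Tr/\|r\|$ and $U=U+\operatorname{span}\{r\}$
3. **set** $\bar x$ to a minimizer of $F$ on the segment from $\bar x$ to $z$

A step uses at most two products. It preserves the relation $A\bar x-y\in U$ and does not increase $\Gamma$.

Suppose that there is no prior, the data are consistent, and $z$ is always the minimum norm solution of $P(Az-y)=0$. Starting from zero, the points $z$ are then the iterates of Craig's method, and the points $\bar x$ are those of CG for least squares; see [17]. We use the prior to steer the choice of $z$.

### 3.2. A Density Adapted to the Prior

The *Wills functional* of a bounded set $S$ is, in our normalization,

$$W(S)=(2\pi)^{-J/2}\int e^{-\operatorname{dist}(x,S)^2/2}\,dx.$$

For each $m=1,2,4,\dots$, fix a nonempty compact convex set $C_m$ and a number $s_m>0$ such that

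$$\log W(C_m/s_m)+\max_{x\in C}\frac{\operatorname{dist}(x,C_m)^2}{2s_m^2}\le m. \tag{3}$$

We take $s_m$ to be at most twice the infimum of the values for which this is possible. These choices depend only on $C$. For TV, the choice $C_m=C$ already gives the optimal order.

### 3.3. The Centroid-Steered Algorithm C-CG

**Algorithm 2.** C-CG$(A,y,C,R,\varepsilon)$

1. **set** $U=\{0\}$, choose any $\bar x\in C$, and **call** STEP$(\bar x)$
2. **call** STEP$(z)$ with $z$ a minimizer of $F_U$ over $C$
3. **while** $\Gamma>\varepsilon$
   - **set** $\Delta=\Gamma$, $F_0=F(\bar x)$ and $m=1$
   - **while** $\Gamma>3\Delta/4$, **call** TRIAL$(m)$ and **set** $m=2m$
4. **return** $\bar x$

One pass through the outer loop is a *phase*. During a phase we use the set

$$K=\{x\in C:F_U(x)\le F_0-\Delta/2\},$$

which shrinks as $U$ grows. We write $\|x\|_H^2=\langle x,Hx\rangle$ and $t_+=\max(t,0)$.

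**Algorithm 3.** TRIAL$(m)$

1. **set** $H=s_m^{-2}I$, $\varphi(x)=\exp\big(-\operatorname{dist}(x,C_m)^2/(2s_m^2)\big)$ and $k=0$
2. **while** $k<500m$ and $\Gamma>3\Delta/4$
   - **set** $v$ to the centroid of $\varphi$, and $z$ to the point of $K$ nearest to $v$ in $\|\cdot\|_H$
   - **if** $\|v-z\|_H>2$, **set** $g=H(v-z)/\|v-z\|_H$ and multiply $\varphi(x)$ by $\exp\big(-(1+\langle g,x-v\rangle)_+\big)$
   - **else call** STEP$(z)$, and **set** $H=H+aa^T/(m\Delta)$ and $k=k+1$

An update of $\varphi$ is called a *cut*. Cuts use no products. The algorithm needs no information about the singular values of $A$.

## 4. Theoretical Results

For $\alpha>0$, put $E=\sup_k k^\alpha e_k(C)$ if $\alpha\ne1/2$, and $E=\omega(C)$ if $\alpha=1/2$. Put $\nu=1+\alpha+\beta$.

**Theorem 1.** *For all $C$, $R$, $y$, $A\in\mathcal A_\beta$ and $\varepsilon>0$, C-CG terminates after at most*

$$4+c\,(E^2/\varepsilon)^{1/(2\nu)}$$

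*products, with an output $\bar x\in C$ that satisfies $F(\bar x)\le F_*+\varepsilon$.*

Thus the error after $N$ products is $O(N^{-2}\cdot N^{-2\beta}\cdot N^{-2\alpha})$. The gains from acceleration, from the spectrum and from the prior multiply.

The lower bounds hold already for exact data and $R=0$, and even if the output may lie outside $C$. Let $\rho_N(C,\beta)$ be the infimum of the numbers $\rho$ with the following property: some randomized algorithm using at most $N$ products achieves $\|Ax-y\|\le\rho$ with probability at least $2/3$, for each $A\in\mathcal A_\beta$ and $y\in AC$.

**Theorem 2.** *If $C=-C$ and $\alpha>1/2$, then*

$$c^{-1}\sup_{k\ge1}k^\alpha e_k(C)\ \le\ \sup_{N\ge0}\,(N+1)^{1+\alpha+\beta}\rho_N(C,\beta)\ \le\ c\,\sup_{k\ge1}k^\alpha e_k(C).$$

For preconditioned CG the relevant quantity is instead the Kolmogorov width.

**Theorem 3.** *For every $N\ge1$ and every symmetric positive definite $M$, there are $A\in\mathcal A_\beta$ and $y\in AC$ such that*

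$$\|Ax-y\|\ge\frac{d_{2N}(C)}{(2N+1)(N+1)^\beta}$$

*for all $x\in\operatorname{span}\{(MA^TA)^iMA^Ty:0\le i<N\}$.*

We now specialize to tomography. Divide the unit square into $J=4^p$ equal square pixels, and regard an image as a piecewise constant function that vanishes outside the square. Its TV is the sum, over all pixel edges, of the edge length times the absolute jump. An equivalent discretization of TV changes only the constants below.

Let $\mathcal R$ be the Radon transform. We use the norm $\|x\|=\|\mathcal Rx\|_{L^2}$ of the complete sinogram, which makes $A^T$ a filtered backprojection, similar to the preconditioning in [1]. The class $\mathcal A_0$ then consists of the matrices $A=B\mathcal R$ with $\|B\|\le1$. After normalization, this covers averaging over sinogram bins, missing angles, missing rays and bounded statistical weights.

**Theorem 4.** *In this setting let $C=\{x:TV(x)\le\tau\}$ and $N\ge5$. The following hold with an absolute constant $c$.*

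1. *For all $A\in\mathcal A_0$, $y$ and $R$, C-CG reaches $F(\bar x)-F_*\le c\,\tau^2N^{-7/2}$ within $N$ products.*
2. *If $J\ge4N$, then $\rho_N(C,0)^2\ge c^{-1}\tau^2N^{-7/2}$.*
3. *If $J\ge4N$, then for every fixed symmetric positive definite preconditioner there are $A\in\mathcal A_0$ and $y\in AC$ for which the $N$th preconditioned CG iterate, started at zero, has $f(x_N)\ge c^{-1}\tau^2N^{-5/2}$.*

The order in part 3 is attained by ordinary CG. Indeed, the TV ball is bounded in $L^2$, the singular values of $\mathcal R$ on $L^2$ of the square are $O(j^{-1/4})$, and (2) applies.

## 5. Discussion and Conclusions

A TV prior need not cost additional projections. In the worst case over the class above, it reduces the number needed for accuracy $\varepsilon$ from the order $\varepsilon^{-2/5}$ of the best preconditioned CG to the optimal order $\varepsilon^{-2/7}$. This is a computational analogue of the gap between linear and nonlinear statistical estimators found by Donoho and Johnstone [18].

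The output also carries a guarantee on the secondary criterion. With $R=\lambda\,TV$, no image in $C$ that fits the data at least as well as $\bar x$ has a TV smaller than $TV(\bar x)-\varepsilon/\lambda$.

The results count products in exact arithmetic. C-CG stores its backprojections, solves convex subproblems and computes centroids, and we make no claim about its running time. The proof uses only that every half-space containing $v$ has a third of the mass of $\varphi$, which leaves room for approximation by sampling as in [13]. The lower bounds concern classes of matrices, not an individual scanner. We do not prove a converse for $\alpha\le1/2$, and we do not establish rates for the five algorithms of [1]. Whether a short recurrence of their kind can attain $N^{-7/2}$ remains open.

## Appendix: Proofs of the Theorems

### A.1. Proof that C-CG Attains the Stated Rate

We first examine one step, then the cuts, and then a whole phase. As long as a phase has not ended, we have $F(\bar x)\le F_0$, $\min_CF_U\ge F_0-\Delta$ and $\Gamma>3\Delta/4$. Consequently

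$$F(\bar x)>F_0-\Delta/4\qquad\text{and}\qquad K\ne\emptyset. \tag{4}$$

**Proposition 5.** *Consider a step within a trial, and mark its updated quantities by a prime. Then*

$$F(\bar x')\le F(\bar x)-\theta\Delta/4+\theta^2\|r\|^2/2\qquad(0\le\theta\le1), \tag{5}$$

$$\langle a,z-x\rangle\ge\|r\|-\sqrt{6\Delta}\qquad(x\in K'). \tag{6}$$

*Proof.* Let $x_\theta=(1-\theta)\bar x+\theta z$. Since $A\bar x-y\in U$, we have $F_U(\bar x)=F(\bar x)$ and $(I-P)(Ax_\theta-y)=\theta r$. Hence

$$F(x_\theta)=F_U(x_\theta)+\tfrac12\theta^2\|r\|^2\le(1-\theta)F(\bar x)+\theta F_U(z)+\tfrac12\theta^2\|r\|^2.$$

By (4) and $z\in K$, we have $F(\bar x)-F_U(z)>\Delta/4$. This proves (5).

For $x\in K'$, the parallelogram identity and the convexity of $R$ give

$$F_0-\Delta\le F_{U'}\Big(\frac{x+\bar x}2\Big)\le\frac{(F_0-\Delta/2)+F_0}2-\frac18\|P'A(x-\bar x)\|^2.$$

Thus $|\langle a,x-\bar x\rangle|\le\|P'A(x-\bar x)\|\le\sqrt{6\Delta}$. Also $\langle a,z-\bar x\rangle=\|r\|$, because $r\perp A\bar x-y$. Subtraction gives (6). ∎

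**Proposition 6.** *At any moment of a trial at which the phase has not ended, the number $n$ of cuts made in that trial satisfies*

$$n\le7\left(m+\tfrac12\log\det(s_m^2H)\right).$$

*Proof.* Write $s=s_m$. Divide the initial $\varphi$ by $(2\pi s^2)^{J/2}W(C_m/s)$, so that it becomes a probability density $q$. This does not change any centroid. After $n$ cuts,

$$\varphi=q\,e^{-\ell_1-\dots-\ell_n},\qquad \ell_i(x)=(1+\langle g_i,x-v_i\rangle)_+.$$

All the successive functions $\varphi$ are log-concave. Grünbaum's inequality [19] says that a closed half-space containing the centroid of a log-concave density has at least $1/e>1/3$ of its mass. On the half-space $\langle g_i,x-v_i\rangle\ge0$ we have $\ell_i\ge1$. Therefore

$$\log\int\varphi\le n\log\Big(1-\frac{1-e^{-1}}3\Big)\le-0.236\,n. \tag{7}$$

Choose $x^\sharp$ in the current $K$. It belongs to every earlier $K$ of the trial. The characterization of the nearest point gives $\langle g_i,x^\sharp-v_i\rangle<-2$ for each $i$.

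Let $X$ be Gaussian with mean $x^\sharp$, covariance $H^{-1}$ and density $\gamma$. Since $H$ only increases, $\langle g_i,H^{-1}g_i\rangle\le1$. Thus, with $\xi$ a standard normal variable,

$$\mathbb E\,\ell_i(X)\le\mathbb E(\xi-1)_+<0.09.$$

Next,

$$\mathbb E\operatorname{dist}(X,C_m)^2\le\operatorname{dist}(x^\sharp,C_m)^2+\operatorname{tr}H^{-1},\qquad \operatorname{tr}H^{-1}\le Js^2.$$

Together with (3), this yields

$$\begin{aligned}\mathbb E\log\frac{\gamma(X)}{q(X)}&=\tfrac12\log\det(s^2H)-\frac J2+\log W(C_m/s)+\frac{\mathbb E\operatorname{dist}(X,C_m)^2}{2s^2}\\&\le\tfrac12\log\det(s^2H)+m.\end{aligned}$$

By Jensen's inequality,

$$\log\int\varphi\ge\mathbb E\log\frac{\varphi(X)}{\gamma(X)}\ge-m-\tfrac12\log\det(s^2H)-0.09\,n.$$

Comparison with (7) proves the claim. ∎

In particular, every trial is finite.

**Lemma 7.** *Suppose that $m$ is a power of two and*

$$\sum_{j\le500m}\log\Big(1+\frac{s_m^2\sigma_j^2}{m\Delta}\Big)\le m. \tag{8}$$

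*Then a phase with initial gap $\Delta$ makes at most $1000m$ steps.*

*Proof.* The trials with parameters $1,2,4,\dots,m$ make fewer than $1000m$ steps in total. It therefore suffices to show that TRIAL$(m)$, if it is reached, ends the phase. Suppose instead that it makes $500m$ steps without doing so. Put $\delta=\sqrt{m\Delta}$.

The nonzero vectors $r/\|r\|$ of the trial are orthonormal. Hence $\sum aa^T\preceq A^TA$, and this sum has rank at most $500m$. By (8), $\log\det(s_m^2H)\le m$ throughout the trial. We divide the steps into three kinds.

*Steps with $\|r\|\le7\delta$.* Taking $\theta=1/(196m)$ in (5) shows that each lowers $F(\bar x)$ by at least $\Delta/(1568m)$. By (4), there are fewer than $392m$ of them.

*Steps with $\|a\|_{H^{-1}}>\delta$.* Each multiplies $\det H$ by $1+\|a\|_{H^{-1}}^2/\delta^2>2$. There are at most $m/\log2<1.5m$ of them.

*The remaining steps.* Here (6) gives $\langle a,z-x\rangle>4\delta$ for all $x\in K'$. Also $|\langle a,v-z\rangle|\le\|a\|_{H^{-1}}\|v-z\|_H\le2\delta$. It follows that

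$$\|v-x\|_{H'}\ge\langle a,v-x\rangle/\delta>2\qquad(x\in K').$$

A step does not change $v$. So each such step, unless it is the last of the trial, is immediately followed by a cut. By Proposition 6 there are at most $10.5m+1$ of them.

The total is less than $404m+1<500m$, a contradiction. ∎

**Proposition 8.** *We have $s_m\le cE\,m^{-\alpha-1/2}$.*

*Proof.* We use two standard inequalities for bounded sets $S$, due to McMullen and Vitale [20] and to Dudley [21, Chapter 5], respectively:

$$\log W(S)\le\omega(S),\qquad \omega(S)\le c\int_0^\infty\sqrt{\log\mathcal N(S,t)}\,dt.$$

For $\alpha=1/2$, the first shows that (3) holds for the set $C$ and the number $\omega(C)/m$.

Otherwise scale so that $E=1$. Then $\log\mathcal N(C,t)\le t^{-1/\alpha}$ for $t<1$, and $\mathcal N(C,1)=1$. Cover $C$ by $2^{m-1}$ balls of radius $h=m^{-\alpha}$. By projecting their centers onto $C$, we may assume that the centers lie in $C$.

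If $\alpha>1/2$, the part of $C$ in each ball has Gaussian width at most $c\int_0^ht^{-1/(2\alpha)}dt\le ch\sqrt m$. Since $W$ is subadditive under unions,

$$\log W(C/s)\le m\log2+ch\sqrt m/s.$$

If $\alpha<1/2$, let $C'$ be the convex hull of the centers. Every point of $C$ is within $h$ of $C'$. Taking a convex hull does not change Gaussian width, so

$$\log W(C'/s)\le\frac cs\int_0^1\min\{\sqrt m,\,t^{-1/(2\alpha)}\}\,dt\le ch\sqrt m/s.$$

In both cases (3) holds when $s$ is a sufficiently large constant multiple of $h/\sqrt m$. ∎

*Proof of Theorem 1.* The diameter of $C$ is at most $2e_1(C)$ and at most $\sqrt{2\pi}\,\omega(C)$, hence at most $3E$. In line 2 of Algorithm 2 we have $r=(I-P)A(z-\bar x)$ and $F(z)=\min_CF_U+\|r\|^2/2$. So after four products $\Gamma\le9E^2/2$.

By Proposition 8, the left side of (8) is at most

$$m\int_0^{500}\log(1+\kappa t^{-2\beta})\,dt,\qquad \kappa=\frac{cE^2}{m^{2\nu}\Delta}.$$

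The integral tends to zero with $\kappa$. Since $\Delta\le9E^2/2$, condition (8) therefore holds for some power of two $m\le c(E^2/\Delta)^{1/(2\nu)}$.

The initial gaps of the phases all exceed $\varepsilon$, and each is at most $3/4$ of the previous one. The bounds of Lemma 7 are thus dominated by a geometric series with sum at most $c(E^2/\varepsilon)^{1/(2\nu)}$. At termination, $F(\bar x)-F_*\le\Gamma\le\varepsilon$. ∎

### A.2. Proof that the Rate Is Optimal

**Lemma 9.** *Let $n=2N+4$, let $G$ be an $n\times n$ matrix of independent standard normal entries, and let $u_0$ be a fixed unit vector. If $\xi$ is computed from $N$ adaptive products with $G$ or $G^T$, then*

$$\mathbb P\Big(\|G\xi-u_0\|\le\frac1{200\sqrt n}\Big)\le\frac1{10}.$$

*Proof.* By conditioning on the random seed, we may assume that the algorithm is deterministic. Append the product $G\xi$, so that there are $k=N+1$ rounds.

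We give the algorithm extra information, recorded by subspaces $U$ and $V$ that are initially zero. For a query $G^Tu$, choose a unit vector $u'\perp U$ with $u\in U+\operatorname{span}\{u'\}$. For a query $Gv$, reveal the answer, add $v$ to $V$, and choose a unit vector $u'\perp U$ with $Gv\in U+\operatorname{span}\{u'\}$. In either case reveal $G^Tu'$ and add $u'$ to $U$.

Orthogonal blocks of a standard Gaussian matrix are independent. By induction over the rounds, given the transcript $\mathcal T$ of everything revealed, $P_UG$ is known and $(I-P_U)G$ is distributed as $(I-P_U)\tilde G(I-P_V)$, with $\tilde G$ standard Gaussian.

At the end $\dim U=k$. In a basis adapted to $U$, there are $k$ known rows and $n-k$ independent centered Gaussian rows with a common known covariance. Now $|\det G|$ is the volume spanned by the known rows times the absolute determinant of the other rows restricted to the null space of the known ones. Hence

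$$|\det G|=D\,|\det G'|,$$

where $D>0$ is determined by $\mathcal T$, and $G'$ is a standard Gaussian matrix of order $n-k$ independent of $\mathcal T$.

The absolute determinant of a standard Gaussian matrix of order $n$ is a product of independent chi variables $\chi_1,\dots,\chi_n$. Thus $\mathbb ED^t=\prod_{j=n-k+1}^n\mathbb E\chi_j^t$ for $t>-1$. For $0<t<1$, Jensen's inequality and the identities $\mathbb E\chi_j^2=j$, $\mathbb E\chi_j^{-2}=1/(j-2)$ give

$$\mathbb ED^t\;\mathbb ED^{-t}\le\prod_{j=n-k+1}^n\sqrt{\frac j{j-2}}=\sqrt{\frac{n(n-1)}{(n-k)(n-k-1)}}\le2.$$

Let $\mathbb Q_t$ be the probability measure with density proportional to $|\det G|^{-t}$ relative to $\mathbb P$. On events determined by $\mathcal T$, its density is $D^{-t}/\mathbb ED^{-t}$. By the Cauchy–Schwarz inequality, every such event $S$ satisfies

$$\mathbb P(S)^2\le2\,\mathbb Q_t(S). \tag{9}$$

Let $S$ be the event in the statement, intersected with $\{\|\xi\|\le\Lambda\}$ for a fixed $\Lambda$. As $t\uparrow1$, we have $\mathbb E|\det G|^{-t}\to\infty$. Hence $\mathbb Q_t(\sigma_n(G)>\eta)\to0$ for every $\eta>0$.

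The measure $\mathbb Q_t$ is invariant under left multiplication by orthogonal matrices. So the left singular vector $w$ belonging to $\sigma_n(G)$ is uniform on the sphere up to sign, and $\mathbb Q_t(|\langle w,u_0\rangle|\le h)\le h\sqrt n$ for every $h>0$. On $S$,

$$|\langle w,u_0\rangle|\le\frac1{200\sqrt n}+\sigma_n(G)\Lambda.$$

Therefore $\limsup_{t\uparrow1}\mathbb Q_t(S)\le1/200$. Apply (9) and let $\Lambda\to\infty$. ∎

For $C=-C$, let $b_k$ be the largest radius of a centered $k$-dimensional ball contained in an orthogonal projection of $C$ of rank $k$. Set $b_k=0$ for $k>J$. This sequence is nonincreasing.

**Proposition 10.** *We have $\rho_0(C,\beta)\ge b_1$, and*

$$\rho_N(C,\beta)\ge\frac{b_n}{8000\,n^{1+\beta}},\qquad n=2N+4.$$

*Proof.* Assume $b_n>0$, and choose $T$ with $n$ orthonormal rows such that $TC$ contains the ball of radius $b_n$. Put

$$\kappa=\frac{n^{-\beta}}{4\sqrt n},\qquad A=\kappa GT,\qquad y=\frac{\kappa b_n}{10}\,u_0.$$

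The standard Gaussian norm bound gives $\mathbb P(\|G\|>4\sqrt n)\le e^{-2n}$. Also $1/\|G^{-1}u_0\|$ is distributed as $\chi_1$, being the distance of one Gaussian row from the span of the others. So with probability greater than $0.9$, both $\|G\|\le4\sqrt n$ and $\|G^{-1}u_0\|\le10$. In that event $A\in\mathcal A_\beta$ and $y\in AC$.

Each product with $A$ or $A^T$ can be simulated by one with $G$ or $G^T$. For an output $x$, put $\xi=10\,Tx/b_n$. Then $\|Ax-y\|=(\kappa b_n/10)\|G\xi-u_0\|$. An algorithm guaranteeing the residual $b_n/(8000n^{1+\beta})$ would make the event of Lemma 9 occur with probability at least $0.9\cdot2/3$, which is impossible.

For the first assertion take $T$ with one row, $A=\pm T$ and $y=b_1$. Without products the sign is unknown, and no output has a residual below $b_1$ for both signs. ∎

The next comparison uses the dimension-halving method of Milman and Pisier [22]. We claim no novelty for it.

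**Proposition 11.** *If $C=-C$, $\alpha>1/2$ and $b_k\le k^{-\alpha}$ for all $k$, then $e_k(C)\le ck^{-\alpha}$ for all $k$.*

*Proof.* Fix $\gamma\in(1/2,\alpha)$. Pisier's theorem, combined with Carl's inequality [21, Theorems 7.13 and 5.2], states the following. For every symmetric convex body $Q$ of dimension $n$ there is a centered ellipsoid $\mathcal E$ such that, for $1\le k\le n$:

- $Q$ is covered by $2^{k-1}$ translates of $c(n/k)^\gamma\mathcal E$;
- $\mathcal E\subset c(n/k)^\gamma Q+S_k$ for some subspace $S_k$ of dimension less than $k$.

We may assume that $C$ spans $\mathbb R^J$. Let $2^{p-1}<J\le2^p$ and $X_p=\mathbb R^J$. For $i=p,\dots,1$, apply the theorem to the projection of $C$ onto $X_i$, with $n=\dim X_i\le2^i$. Let $X_{i-1}$ be the span of the $2^{i-1}$ longest axes of $\mathcal E$, and let $\lambda_i$ be the smallest of these semi-axis lengths.

Take $k=\lceil2^{i-2}\rceil$. The subspace $Z=X_{i-1}\cap S_k^\perp$ has dimension at least $k$, and the projection of $\mathcal E$ onto $Z$ contains the ball of radius $\lambda_i$. The second property gives $\lambda_i\le cb_k\le c2^{-\alpha i}$.

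Let $C^{(i)}$ be the projection of $C$ onto $X_i\cap X_{i-1}^\perp$. The semi-axes of $\mathcal E$ in that subspace are at most $\lambda_i$. The first property therefore gives $e_k(C^{(i)})\le c(n/k)^\gamma2^{-\alpha i}$ for $k\le n$. Consequently

$$\log\mathcal N(C^{(i)},t)\le c\,2^i\min\{u^{1/\gamma},\log(2+u)\},\qquad u=2^{-\alpha i}/t. \tag{10}$$

Indeed, the logarithmic bound follows by taking $k=n$ and covering each resulting ball by the usual volume argument. For small $u$, the power bound follows by taking $k=\lceil n(cu)^{1/\gamma}\rceil$. For the other $u$ it follows from the logarithmic bound. Inequality (10) also holds for the projection $C^{(0)}$ onto the line $X_0$, since $b_1\le1$.

Fix $0<\eta<\alpha-\gamma$. For an integer $l\ge0$, put $t_i=2^{-\alpha l-\eta|i-l|}$. Since $C\subset\sum_iC^{(i)}$ and $\sum_it_i\le c2^{-\alpha l}$, inequality (10) gives

$$\log\mathcal N(C,c2^{-\alpha l})\le c\sum_{i\le l}2^i(1+l-i)+c\sum_{i>l}2^i\,2^{-(\alpha-\eta)(i-l)/\gamma}\le c\,2^l.$$

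Together with $e_1(C)\le b_1\le1$, this proves the claim. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 for $N\ge5$. For smaller $N$, any fixed point of $C$ has a residual of at most $2E$.

For the lower bound, let $\Lambda=\sup_N(N+1)^\nu\rho_N(C,\beta)$. Proposition 10 and the monotonicity of $b_k$ give $b_k\le c\Lambda k^{-\alpha}$ for all $k$. Proposition 11, after scaling, gives $E\le c\Lambda$. ∎

### A.3. Proof of the Bound for Preconditioned CG

*Proof of Theorem 3.* Assume $d=d_{2N}(C)>0$, so that $J>2N$. Order an orthonormal eigenbasis $v_1,\dots,v_J$ of $M$ by decreasing eigenvalue. Let $S$ be spanned by its first $N$ and last $N$ members. Choose $x^\dagger\in C$ with $\operatorname{dist}(x^\dagger,S)\ge d$. Let $q_0$ be the normalized component of $x^\dagger$ in $S^\perp$, and put $\mu=\langle q_0,Mq_0\rangle$.

For $1\le i\le N$, the number $\mu$ lies between the eigenvalues of $v_i$ and $v_{J+1-i}$. Their span therefore contains a unit vector $q_i$ with $\langle q_i,Mq_i\rangle=\mu$. The matrix $T$ with rows $q_0,\dots,q_N$ satisfies

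$$TT^T=I,\qquad TMT^T=\mu I,\qquad \|Tx^\dagger\|\ge d.$$

We now use the classical Chebyshev construction [5]. Let $t_j=\cos\big(j\pi/(2N+1)\big)$ for $0\le j\le N$. Lagrange interpolation gives numbers $l_j$ of alternating sign with $p(0)=\sum_jl_jp(t_j^2)$ for all polynomials $p$ of degree at most $N$. Apply this to the polynomial defined by $t\,p(t^2)=\cos\big((2N+1)\arccos t\big)$. We obtain $\sum_j|l_j|/t_j=2N+1$.

Hence $w_j^2=|l_j|/\big((2N+1)t_j\big)$ defines a unit vector $w$. Whenever $\deg p\le N$ and $p(0)=1$,

$$\frac1{2N+1}\le\sum_jw_j^2t_j|p(t_j^2)|\le\Big(\sum_jw_j^2t_j^2p(t_j^2)^2\Big)^{1/2}. \tag{11}$$

Choose an orthogonal matrix $O$ with $OTx^\dagger=\|Tx^\dagger\|w$. Put $A=(N+1)^{-\beta}\operatorname{diag}(t_j)\,OT$ and $y=Ax^\dagger$. Then $A\in\mathcal A_\beta$, and $AMA^T$ is a positive multiple of $\operatorname{diag}(t_j^2)$. For $x$ in the stated span, $y-Ax=p(\operatorname{diag}(t_j^2))\,y$ with $\deg p\le N$ and $p(0)=1$. Inequality (11) completes the proof. ∎

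### A.4. Proof of the Rates for Total Variation

*Proof of Theorem 4.* By scaling, take $\tau=1$. We use two published facts about functions supported in the unit square.

- The norms $\|\mathcal Rx\|_{L^2}$ and $\|x\|_{H^{-1/2}(\mathbb R^2)}$ are equivalent [23, Theorem II.5.1].
- On a bounded smooth planar domain, the embedding of the Besov space $B^1_{1,\infty}$ into $H^{-1/2}=B^{-1/2}_{2,2}$ has entropy numbers of order $k^{-3/4}$ [24, Section 3.3].

We apply the second fact to a disc containing the square in its interior. The functions with $TV(x)\le1$ form a bounded subset of $B^1_{1,\infty}$, since $\|x(\cdot+h)-x\|_{L^1}\le|h|\,TV(x)$. Centers of covering balls can be moved into $C$ at the cost of doubling the radius. Hence $e_k(C)\le ck^{-3/4}$, uniformly in $J$. Theorem 1 with $\alpha=3/4$ and $\beta=0$ proves part 1.

For the other parts, let $n$ be the least power of four with $n\ge4N$. Then $n\le J$ and $n<16N$. Divide the square into $n$ squares $Q_j$ of side $h=n^{-1/2}$, and put $\phi_j=\mathbf 1_{Q_j}/(4h)$. Each $\phi_j$ is a pixel image with TV equal to one.

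Let $\psi_j$ be a fixed nonnegative smooth bump of height one, translated and rescaled to lie inside $Q_j$. For $\xi\in\mathbb R^n$, put $x=\sum\xi_j\phi_j$ and $\psi=\sum\xi_j\psi_j$. Then

$$\int x\psi\ge c^{-1}h\|\xi\|_2^2,\qquad \|\psi\|_{H^{1/2}}\le\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^1}^{1/2}\le c\sqrt h\,\|\xi\|_2.$$

By duality and the first fact,

$$\Big\|\sum_j\xi_j\phi_j\Big\|\ge c^{-1}n^{-1/4}\|\xi\|_2. \tag{12}$$

On the span of the $\phi_j$ we therefore have $TV(x)\le\sqrt n\,\|\xi\|_2\le cn^{3/4}\|x\|$. So $b_{2N+4}\ge b_n\ge c^{-1}n^{-3/4}$, and Proposition 10 proves part 2.

By (12), there is also a linear map $\Theta:\mathbb R^J\to\mathbb R^n$ of norm at most $cn^{1/4}$ that sends $\phi_j$ to the $j$th coordinate vector. Let $S$ be a subspace of dimension at most $2N\le n/2$. The squared distances of the $n$ coordinate vectors from $\Theta S$ sum to at least $n/2$. Hence some $\phi_j$ has distance at least $c^{-1}n^{-1/4}$ from $S$. Thus $d_{2N}(C)\ge c^{-1}N^{-1/4}$, and Theorem 3 proves part 3. ∎
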